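\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{In Dimension at Least Six, No Non-Euclidean Convex Quasi-distance
Tolerates Errors in the Two-Objective Proximal Point Scalarization Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rocha, Oliveira and Greg\'orio put a quasi-distance in place of the Euclidean
distance in a logarithmic proximal scalarization method, and obtained a
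conclusion about accumulation points only. We show that this conclusion cannot
be improved to a convergence theorem that allows errors in the iterates. We
consider two convex objectives on $\R^n$, $n\ge6$, a scalarization that is
strictly increasing in each objective, and a convex quasi-distance equivalent
to the norm. Each iterate must lie within a prescribed positive distance of an
exact solution of its subproblem, so it may violate the descent constraint
slightly. Tolerances that make every bounded run converge exist if and only if
the quasi-distance comes from an inner product. In every other case, for any
absolute or relative tolerances, we construct continuously differentiable
objectives with a common minimizer and a run whose accumulation set is a copy
of any prescribed continuum of $\R^{n-5}$.
\end{abstract}

\section{Introduction}

We are concerned with the two-objective problem
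\begin{equation}\label{mop}
\min\{F(x):x\in\R^n\},
\end{equation}
where $F=(F_1,F_2)$, both components are finite and convex, and at least one
of them is coercive.

The proximal point method of Martinet \cite{Martinet} is useful in practice
because its subproblems need not be solved exactly. For one convex objective
with a minimizer, Rockafellar \cite{Rock76} proved that the iterates converge
if their distances to the exact proximal points are summable. He also studied
errors bounded by a summable multiple of the step length. Bonnel, Iusem and
Svaiter \cite{BIS} extended the method to vector optimization, restricting
each step to the descent set $\Omega^k=\{x:F(x)\le F(x^k)\}$. Greg\'orio and
Oliveira \cite{GO} gave a scalarized version with a logarithmic term.

Rocha, Oliveira and Greg\'orio \cite{ROG} then introduced the logarithmic
quasi-distance proximal point scalarization (LQDPS) method. For the
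scalarizations considered here (see Section \ref{sec:mop}), its subproblem at
$(x^k,z^k)$ is
\begin{equation}\label{sub}
\min\Big\{g(F(x),z)+\beta_kH(z,z^k)+\frac{\mu_k}{2}q^2(x,x^k):\
x\in\Omega^k,\ z\in\R^2_{++}\Big\}.
\end{equation}
Here $H(z,z')=\sum_i\big(z_i/z_i'-\log(z_i/z_i')-1\big)$, $\beta_k>0$,
$0<l<\mu_k<L$, and $q$ is a quasi-distance such that, for some $c_1,c_2>0$,
\begin{equation}\label{equiv}
c_1\|x-x'\|\le q(x,x')\le c_2\|x-x'\|\qquad\forall x,x'\in\R^n .
\end{equation}
They proved that $\{z^k\}$ converges, that $\{x^k\}$ is bounded, and that its
accumulation points are weak Pareto solutions. The later vector-valued
\cite{ROGS} and inexact \cite{Inexact} quasi-distance algorithms also come
with conclusions about accumulation points. With the Euclidean distance, in
contrast, Papa Quiroz et al.\ \cite{PAVO} obtain convergence of the whole
sequence under summable errors in the optimality condition, the iterates being
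kept in $\Omega^k$.

We ask whether the LQDPS method has a theorem of Rockafellar's type. Is there
a positive sequence $\{\eps_k\}$, decreasing as fast as we please, such that
bounded runs converge whenever the $k$th subproblem is solved to within
distance $\eps_k$? For $n\ge6$ and convex $q$ satisfying \eqref{equiv}, we
prove that \emph{there is one if and only if $q$ comes from an inner product}
(Corollary \ref{cor:main}). The main work is the negative part, Theorem
\ref{thm:main}. It holds for both scalarizations of \cite{ROG} and all
parameter sequences as above. It also rules out relative error criteria, and
it realizes every continuum of $\R^{n-5}$ as an accumulation set. Optimality
of the accumulation points, on the other hand, survives summable errors for
every $q$ satisfying \eqref{equiv} (Proposition \ref{prop:acc}).

The objectives in our examples depend on the tolerances, and the iterates
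leave $\Omega^k$ by small amounts. We make no claim of divergence for exact
runs or for runs that remain exactly feasible.

Two effects are combined in the proof. First, suppose $F_1$ is very flat in
one direction. A tiny error in another direction then moves the boundary of
$\Omega^k$ by a much larger amount, and this lets us steer the iterates.
Second, every non-Euclidean convex quasi-distance has a closed triangle of
steepest descent steps for three linear functions that all increase in one
common direction. Running around this triangle many times transports the
iterate along the solution set.

Building a convex function around a prescribed trajectory is a familiar way to
obtain counterexamples; see Bolte and Pauwels \cite{BP}. The loss of Fej\'er
monotonicity in general norms is also known; see, for example, \cite{RQ}. Our
triangle is obtained from Kakutani's characterization of inner product spaces
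\cite{Kakutani}, and the Euclidean part is a quasi-Fej\'er argument of the
standard kind \cite{Combettes}.

Section \ref{sec:qd} treats convex quasi-distances and produces the triangle.
Section \ref{sec:mop} fixes the class of scalarizations. Section
\ref{sec:method} contains the main results. Section \ref{sec:q} deals with the
variant regularized by $q$ instead of $q^2$, and Section \ref{sec:ex} gives
examples.

\section{Quasi-distances and their Subdifferentials}\label{sec:qd}

Throughout, $\|\cdot\|$, $\dist$ and orthogonality refer to the standard inner
product, and $t_+=\max\{t,0\}$. A \emph{continuum} is a nonempty compact
connected set.

\subsection{Convex quasi-distances}

\begin{definition}
A \emph{quasi-distance} is a map $q:\R^n\times\R^n\to\R_+$ that satisfies the
triangle inequality and for which $q(x,x')=q(x',x)=0$ holds exactly when
$x=x'$. It is \emph{convex} if it is a convex function on $\R^n\times\R^n$. It
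is \emph{Euclidean} if $q^2(x,x')=\ip{A(x-x')}{x-x'}$ for a symmetric positive
definite matrix $A$.
\end{definition}

The quasi-distance of Moreno, Oliveira and Soubeyran \cite{MOS}, which is the
one used in \cite{ROG}, is
\begin{equation}\label{mos}
q(x,x')=\sum_{i=1}^n\big[c_i^+(x_i'-x_i)_++c_i^-(x_i-x_i')_+\big],
\qquad c_i^\pm>0 .
\end{equation}
It is convex, satisfies \eqref{equiv}, and is not Euclidean for $n\ge2$. The
next fact is classical (cf.\ \cite{Witzgall}).

\begin{lemma}\label{lem:gauge}
A convex quasi-distance has the form $q(x,x')=N(x-x')$, where $N$ is convex
and positively homogeneous.
\end{lemma}

\begin{proof}
Let $u\in\R^{2n}$ and $d=(a,a)$. For $0<t<1$ we have
$q((1-t)u+d)\le(1-t)q(u)+tq(d/t)=(1-t)q(u)$. Hence $q(u+d)\le q(u)$, and
replacing $d$ by $-d$ gives equality. So $q(x,x')=N(x-x')$ with $N$ convex,
subadditive and zero at the origin. Thus $N(2v)=2N(v)$. The nondecreasing
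function $t\mapsto N(tv)/t$ is therefore constant on $(0,\infty)$.
\end{proof}

\subsection{Subdifferentials}

Let $q$ be convex and satisfy \eqref{equiv}. We use the following standard
facts \cite[\S\S23--25]{Rock70}.
\begin{itemize}
\item $\nu\in\partial N(v)$ if and only if $\ip{\nu}{\cdot}\le N$, with
equality at $v$. In particular $\|\nu\|\le c_2$, and
$\partial N(tv)=\partial N(v)$ for $t>0$.
\item The set $\mathcal D$ of differentiability points of $N$ has full
measure. If $v_j\to v\in\mathcal D$ and $\nu_j\in\partial N(v_j)$, then
$\nu_j\to\nabla N(v)$.
\item If $v$ minimizes $N$ on $v+E$ for a subspace $E$, then some
$\nu\in\partial N(v)$ is orthogonal to $E$.
\end{itemize}
By \eqref{equiv}, $0\notin\mathcal D$ and $\nabla N$ does not vanish on
$\mathcal D$.

\begin{proposition}[Kakutani \cite{Kakutani}]\label{prop:kak}
If every two-dimensional subspace of a real normed space of dimension at least
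three is the range of a linear projection of norm one, then the norm comes
from an inner product.
\end{proposition}

\begin{proposition}[Triangle]\label{prop:tri}
Let $n\ge3$, and let $q$ be a convex, non-Euclidean quasi-distance satisfying
\eqref{equiv}. There are $v_1,v_2,v_3\in\mathcal D$ and $w\in\R^n$ such that
\begin{equation}\label{tri}
v_1+v_2+v_3=0,\qquad \ip{\nabla N(v_i)}{w}<0\quad(i=1,2,3).
\end{equation}
\end{proposition}

\begin{proof}
Suppose not. By separation,
\begin{equation}\label{star}
0\in\conv\{\nabla N(v_1),\nabla N(v_2),\nabla N(v_3)\}
\quad\text{whenever } v_i\in\mathcal D,\ v_1+v_2+v_3=0 .
\end{equation}
We will use the following observation twice. If
$\mathcal D'\subset\mathcal D$ is a dense subset of a subspace $Y$, then the
gradients at points of $\mathcal D'$ span a space of dimension at least
$\dim Y$. Indeed, for $0\ne u\in Y$ we have $\ip{\nabla N(v)}{u}\to N(u)>0$ as
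$v\to u$ in $\mathcal D'$, so $u$ is not orthogonal to all of them.

\emph{$N$ is symmetric.} Let $v,-v\in\mathcal D$. Almost every
$u\in\mathcal D$ satisfies $-v-u/j\in\mathcal D$ for all integers $j\ge1$.
Since $n\ge3$, we can choose such a $u$ with $\nabla N(u)$ outside the span of
$\nabla N(v)$ and $\nabla N(-v)$. Apply \eqref{star} to $v$, $-v-u/j$, $u/j$,
and let $j\to\infty$. This gives
$0\in\conv\{\nabla N(v),\nabla N(-v),\nabla N(u)\}$, and the coefficient of
$\nabla N(u)$ must vanish. So $\nabla N(-v)=-\theta\nabla N(v)$ for some
$\theta>0$, and pairing with $-v$ gives $\theta=N(-v)/N(v)$. Therefore the
locally Lipschitz function $\log N(v)-\log N(-v)$ has zero gradient almost
everywhere on the connected set $\R^n\setminus\{0\}$. It is constant and odd,
hence zero. Thus $N$ is a norm.

\emph{Projections.} For almost every pair $(a,b)$, the span $\Pi$ of $a,b$ is
a plane and the set $Q$ of their nonzero rational combinations lies in
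$\mathcal D$. Fix such a pair, and choose $a',b'\in Q$ with linearly
independent gradients. As $\nabla N$ is odd, $a',b'$ is a basis of $\Pi$. Let
$v=\xi a'+\zeta b'\in Q$. Then $\nabla N(v)$ lies in the span of
$\nabla N(a')$ and $\nabla N(b')$. This is clear if $\xi\zeta=0$, and
otherwise it follows from \eqref{star} applied to $\xi a'$, $\zeta b'$, $-v$.

Let $Z$ be the orthogonal complement of that span. The subgradient inequality
gives $N(v+u)\ge N(v)$ for $u\in Z$ and $v\in Q$, hence for all $v\in\Pi$. So
$\R^n=\Pi\oplus Z$, and the projection onto $\Pi$ along $Z$ has norm one. The
planes so obtained are dense, and the set of projections of norm one is
compact. Hence every plane is the range of such a projection. By Proposition
\ref{prop:kak}, $q$ is Euclidean, a contradiction.
\end{proof}

\section{Multi-objective Programming: Solutions and Scalarizations}
\label{sec:mop}

Inequalities between vectors are componentwise. A point $a$ is a \emph{Pareto
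solution} of \eqref{mop} if no $x$ satisfies $F(x)\le F(a)$ and
$F(x)\ne F(a)$. It is a \emph{weak Pareto solution} if no $x$ makes both
objectives strictly smaller.

We assume from now on that the scalarization has the form $g(F(x),z)$, where
\begin{itemize}
\item[(G)] $g:\R^2\times\R^2_+\to\R$ is continuous, convex and bounded below,
and $g(u,z)$ is strictly increasing in each $u_i$ and nondecreasing in each
$z_i$.
\end{itemize}
Both scalarizations exhibited in \cite{ROG} satisfy (G). They are
\begin{equation}\label{scal}
g(u,z)=\sum_i\exp(z_i+u_i)\qquad\text{and}\qquad
g(u,z)=\sum_i\big[z_i+\phi(u_i)\big],
\end{equation}
where $\phi(t)=1/(2-t)$ for $t\le1$ and $\phi(t)=t^2$ for $t>1$.

\section{The Inexact LQDPS Method}\label{sec:method}

In this section $q$ satisfies \eqref{equiv}, $g$ satisfies (G), and the
parameters $\beta_k>0$ and $0<l<\mu_k<L$ are fixed but arbitrary.

\subsection{Well-posedness}

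By \eqref{equiv} and the triangle inequality, $q(\cdot,x^k)$ is continuous and
coercive. The sublevel sets of $H(\cdot,z^k)$ are compact subsets of
$\R^2_{++}$, and $g$ is bounded below. So \eqref{sub} has a solution. Since
$H(z,z^k)$ is strictly increasing in $z_i$ for $z_i\ge z_i^k$, every solution
$(\hat x,\hat z)$ satisfies
\begin{equation}\label{zmono}
\hat z\le z^k .
\end{equation}

\begin{definition}
A \emph{run with tolerances $\{\eps_k\}$} is a sequence
$\{(x^k,z^k)\}\subset\R^n\times\R^2_{++}$ such that, for each $k\ge0$, some
solution $(\hat x^{k+1},\hat z^{k+1})$ of \eqref{sub} satisfies
\begin{equation}\label{err}
\|(x^{k+1},z^{k+1})-(\hat x^{k+1},\hat z^{k+1})\|\le\eps_k .
\end{equation}
The run is \emph{bounded} if $\{x^k\}$ is bounded. A sequence of positive
numbers $\{\eps_k\}$ is \emph{admissible} if $\{x^k\}$ converges for every
problem \eqref{mop} and every bounded run with these tolerances.
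\end{definition}

\subsection{Convergence}

We first record what does survive errors.

\begin{proposition}\label{prop:acc}
Consider a bounded run with $\sum_k\eps_k<\infty$. Then $\{z^k\}$ and
$\{F(x^k)\}$ converge, and the accumulation points of $\{x^k\}$ form a
continuum of Pareto solutions.
\end{proposition}

\begin{proof}
Put $T_k=\sum_{j\ge k}\eps_j$. Let $\Lambda$ be a Lipschitz constant for
$F_1,F_2$ on a ball containing all $x^k$ and $\hat x^k$. Then
\[
F_i(x^{k+1})+\Lambda T_{k+1}\le F_i(\hat x^{k+1})+\Lambda T_k
\le F_i(x^k)+\Lambda T_k .
\]
So $F(x^k)$ and $F(\hat x^k)$ have a common limit $F^*$, and
\begin{equation}\label{lower}
F_i^*-\Lambda T_k\le F_i(\hat x^{k+1})\le F_i(x^k).
\end{equation}
In the same way, \eqref{zmono} shows that $z^k$ and $\hat z^k$ have a common
limit $z^*$. Comparing $\hat x^{k+1}$ with $x^k$ in \eqref{sub} gives
\begin{equation}\label{desc}
\frac{\mu_k}{2}q^2(\hat x^{k+1},x^k)\le
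g(F(x^k),\hat z^{k+1})-g(F(\hat x^{k+1}),\hat z^{k+1})\longrightarrow0 .
\end{equation}
Hence $\|x^{k+1}-x^k\|\to0$, so the accumulation set is a continuum. On it,
$F=F^*$.

Suppose that $F(u)\le F^*$ and, say, $F_2(u)<F_2^*$. If $F_1^*=\inf F_1$, then
$u\in\Omega^k$ for all large $k$. Otherwise, moving $u$ slightly towards a
point where $F_1<F_1^*$ makes both inequalities strict, and again
$u\in\Omega^k$ for all large $k$. Compare $\hat x^{k+1}$ with $x^k+t(u-x^k)$,
$0<t<1$, and let $k\to\infty$. By convexity,
\[
t\,\big[g(F^*,z^*)-g(F(u),z^*)\big]\le Ct^2
\]
with $C$ independent of $t$. The bracket is positive by (G), which is
impossible for small $t$.
\end{proof}

\begin{proposition}\label{prop:euc}
If $q$ is Euclidean, every positive sequence with $\sum_kk\eps_k<\infty$ is
admissible.
\end{proposition}

\begin{proof}
Keep the notation above, and let $a$ be an accumulation point. We show that,
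for large $k$,
\begin{equation}\label{fejer}
N(x^{k+1}-a)^2\le N(x^k-a)^2+O(T_k).
\end{equation}
Since $\sum_kT_k<\infty$, this implies that $N(x^k-a)$ converges, necessarily
to zero.

Write $(\hat x,\hat z)=(\hat x^{k+1},\hat z^{k+1})$. If $\hat x=x^k$, then
\eqref{fejer} follows from \eqref{err}. Otherwise, by \eqref{desc}, one of the
two constraints defining $\Omega^k$ is inactive at $\hat x$. Let $i$ be the
index of the other one. By convexity, $\hat x$ minimizes
$g(F(x),\hat z)+\frac{\mu_k}2N(x-x^k)^2$ on $\{x:F_i(x)\le F_i(x^k)\}$.

If $F_i^*=\inf F_i$, put $u^k=a$. Otherwise fix $b_i$, independent of $k$,
with $F_i(b_i)<F_i^*$, and put
\[
u^k=a+\frac{\Lambda T_k}{F_i^*-F_i(b_i)}\,(b_i-a).
\]
In both cases $\|u^k-a\|=O(T_k)$. By \eqref{lower}, for large $k$ we have
$F_i(u^k)\le F_i(x^k)$ and $F(u^k)\le F(\hat x)+O(T_k)$. The function
$g(\cdot,z)$ is increasing, and it is Lipschitz on bounded sets uniformly for
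bounded $z$. So
\begin{equation}\label{gdiff}
g(F(u^k),\hat z)-g(F(\hat x),\hat z)\le O(T_k).
\end{equation}
Strong convexity with respect to the Euclidean norm $N$ now gives
$N(u^k-\hat x)^2\le N(u^k-x^k)^2+O(T_k)$. Together with \eqref{err}, this
proves \eqref{fejer}.
\end{proof}

\subsection{Guided polygons}

From here on $q$ is convex, and $N$ is as in Lemma \ref{lem:gauge}. Given
orthonormal vectors $e_s,e_y$, write
\[
s(x)=\ip{e_s}{x},\quad y(x)=\ip{e_y}{x},\quad
X=\{x:s(x)=0\},\quad V=\{x\in X:y(x)=0\}.
\]
We call $y(x)$ the \emph{height} of $x$.

\begin{definition}
A \emph{labelled edge} consists of distinct points $P,P'\in X$ and a label
$h\in\R^n$ with $\ip{h}{P'-P}>0$, such that one of the following holds:
\begin{itemize}
\item (\emph{free edge}) $P'-P$ maximizes $\ip{h}{v}/N(v)$ over
$v\in X\setminus\{0\}$;
\item (\emph{level edge}) $y(P)=y(P')$, and $P'-P$ maximizes $\ip{h}{v}/N(v)$
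over those $v\in X\setminus\{0\}$ with $y(v)\le0$.
\end{itemize}
Its \emph{forward half-space} is $\{x:\ip{h}{x-P'}>0\}$.
\end{definition}

If $\nu\in\partial N(P'-P)$, then $\nu$ labels a free edge. If also
$y(P)=y(P')$, then $\nu+\kappa e_y$ labels a level edge for every
$\kappa\ge0$.

\begin{definition}
A \emph{guided polygon with limit set $K\subset V$} is a bounded sequence
$\{P_i\}_{i\ge0}\subset X$ with labelled edges $(P_i,P_{i+1},h_i)$ such that
\begin{itemize}
\item[(i)] $y(P_i)\ge0$, $\|P_{i+1}-P_i\|\to0$, and $K$ is the accumulation
set of $\{P_i\}$;
\item[(ii)] the forward half-space of edge $i$ contains $K$ and every $P_j$
with $j\ge i+2$.
\end{itemize}
\end{definition}

Every guided polygon is traced by the method with arbitrarily small errors.

\begin{proposition}[Realization]\label{prop:real}
Suppose that a guided polygon with limit set $K$ exists. Let
$z^0\in\R^2_{++}$, and let $\eps_k:(0,\infty)\to(0,\infty)$, $k\ge0$, be
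nondecreasing functions. Then there are convex $C^1$ functions $F_1,F_2\ge0$
vanishing on $K$, with $F_2$ coercive, and a bounded sequence
$\{(x^k,z^k)\}\subset\R^n\times\R^2_{++}$ such that
\begin{itemize}
\item[(a)] $x^{k+1}\ne x^k$, and every solution of \eqref{sub} lies within
$\eps_k(\|x^{k+1}-x^k\|)$ of $(x^{k+1},z^{k+1})$;
\item[(b)] the accumulation set of $\{x^k\}$ is $K$.
\end{itemize}
\end{proposition}

\begin{proof}
Normalize $\|h_i\|=1$. Put $R=\sup_i\|P_i\|$ and
$\sigma_i=\max\{y(P_i),y(P_{i+1})\}$, so that $0\le\sigma_i\to0$. Let $\ell_i$
be the line through $P_i$ and $P_{i+1}$. The set $K\cup\{P_j:j\ge i+2\}$ is
compact and lies in the forward half-space of edge $i$. Hence, for a small
enough $\theta_i\in(0,1]$, the convex, $2$-Lipschitz function
\[
D_i(x)=\big(\ip{h_i}{P_{i+1}-x}+\theta_i\dist(x,\ell_i)\big)_+
\]
vanishes at every $P_j$ with $j>i$. It therefore vanishes on all later edges
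and on $K$. The objectives will be
\begin{equation}\label{obj}
F_1(x)=s(x)^2+\psi(y(x)),\qquad
F_2(x)=(\|x\|-R)_+^2+\sum_{i\ge0}\lambda_i\tilde D_i(x),
\end{equation}
where $\tilde D_i$ is a Moreau envelope of $D_i$. Such an envelope is convex,
$C^1$ and $2$-Lipschitz, satisfies $0\le\tilde D_i\le D_i$, and can be taken
uniformly as close to $D_i$ as we wish.

We treat the edges in order, starting with $\lambda_0=1$ and $\bar x^0=P_0$.
The function $\psi$ is chosen at the end. When edge $i$ is reached,
$\lambda_0,\dots,\lambda_i>0$ and $\tilde D_0,\dots,\tilde D_{i-1}$ are known.
Set
\[
\Gamma_i(x)=(\|x\|-R)_+^2+\sum_{j<i}\lambda_j\tilde D_j(x)+\lambda_iD_i(x).
\]
Then $\Gamma_i\ge\lambda_iD_i$, with equality on $[P_i,P_{i+1}]$.

\medskip\noindent\textbf{Step 1: a model iteration traverses the edge.}
Given $\bar x^k\in[P_i,P_{i+1})$ and $0<z^k\le z^0$, consider
\begin{equation}\label{model}
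\min\Big\{g((0,\Gamma_i(x)),z)+\beta_kH(z,z^k)+\frac{\mu_k}2N(x-\bar x^k)^2:\
x\in X,\ y(x)\le\sigma_i,\ z\in\R^2_{++}\Big\}.
\end{equation}
Write $P_{i+1}=\bar x^k+Tv$ with $T>0$ and $N(v)=1$. The vector $v$ and the
number $\gamma=\ip{h_i}{v}>0$ depend only on the edge. Let $x$ be feasible,
and put $t=N(x-\bar x^k)$. Then $\ip{h_i}{x-\bar x^k}\le\gamma t$; for a level
edge this uses $y(x-\bar x^k)\le0$.

If $t>T$, then $P_{i+1}$ is strictly better than $x$. If $t\le T$, the point
$x'=\bar x^k+tv$ is feasible, has the same regularization term as $x$, and
satisfies
\[
D_i(x)-D_i(x')=\big(\gamma t-\ip{h_i}{x-\bar x^k}\big)+\theta_i\dist(x,\ell_i).
\]
This is positive unless $x=x'$. So \eqref{model} reduces to minimizing
\begin{equation}\label{reduced}
g\big((0,\lambda_i\gamma(T-t)),z\big)+\beta_kH(z,z^k)+\frac{\mu_k}2t^2
\quad\text{over }[0,T]\times\R^2_{++}.
\end{equation}
This function is strictly convex and has compact sublevel sets. Hence
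\eqref{model} has a unique solution $(\bar x^{k+1},z^{k+1})$, and
$z^{k+1}\le z^k$ as in \eqref{zmono}.

By convexity, the slopes of $g((0,\cdot),z)$ on $[0,\infty)$ are at least
\[
c=\min_{0\le z\le z^0}\big[g((0,0),z)-g((0,-1),z)\big]>0 .
\]
So the optimal $t$ is at least $\min\{T,c\lambda_i\gamma/L\}$. Thus
$\Gamma_i(\bar x^{k+1})<\Gamma_i(\bar x^k)$, and the model iteration arrives
exactly at $P_{i+1}$ after finitely many steps.

\medskip\noindent\textbf{Step 2: the true subproblem is close to the model.}
Fix a step $k$ on edge $i$, and put
$\eta_k=\frac12\eps_k(\|\bar x^{k+1}-\bar x^k\|)$. Call a pair of continuous
functions $(\psi,F_2)$ \emph{$\delta$-close} if $\psi$ vanishes on
$(-\infty,0]$, is strictly increasing on $[0,\infty)$, and
\begin{equation}\label{close}
\psi(\sigma_i)\le\delta,\qquad
|F_2(x)-\Gamma_i(x)|\le\delta(1+\|x\|)\quad\forall x .
\end{equation}
For such a pair let $F_1=s^2+\psi(y)$, and define
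\begin{equation}\label{lift}
x^k=\bar x^k+s_ke_s,\qquad
s_k=\sqrt{\psi(\sigma_i)-\psi(y(\bar x^k))}\le\sqrt\delta .
\end{equation}
Then $F_1(x^k)=\psi(\sigma_i)$. We claim that there is $\delta_k>0$ such that,
for every $\delta_k$-close pair, all solutions of \eqref{sub} at $(x^k,z^k)$
lie within $\eta_k$ of $(\bar x^{k+1},z^{k+1})$.

To prove this, take any sequence of $\delta$-close pairs with $\delta\to0$,
and one solution of \eqref{sub} for each. We have
$F_1(\bar x^{k+1})\le F_1(x^k)$. Eventually also
$F_2(\bar x^{k+1})<F_2(x^k)$, because $\Gamma_i$ decreases strictly in the
model step. So $(\bar x^{k+1},z^{k+1})$ is eventually feasible for
\eqref{sub}, and its objective value tends to the minimum of \eqref{model}.
Since $g$ is bounded below, the chosen solutions stay in a compact subset of
$\R^n\times\R^2_{++}$. The constraint $F_1\le\psi(\sigma_i)$ forces
$0\le F_1\le\delta$, $s^2\le\delta$ and $y\le\sigma_i$ at these solutions.
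Hence each of their limit points is feasible and optimal for \eqref{model}.
The claim follows from uniqueness.

Decreasing $\delta_k$ if necessary, we arrange that $\delta_k\le2^{-k}$ and,
for $k\ge1$, that $\delta_k\le\min\{\delta_{k-1},\eta_{k-1}^2\}$.

\medskip\noindent\textbf{Step 3: choice of the objectives.}
Let $\bar\delta_i$ be the last $\delta_k$ on edge $i$. Choose $\tilde D_i$
with $\lambda_i(D_i-\tilde D_i)\le\bar\delta_i/2$, set
$\lambda_{i+1}=2^{-i-3}\bar\delta_i/(1+R)$, and pass to edge $i+1$. This
defines $F_2$ in \eqref{obj}. It is convex, coercive and $C^1$, because
$\sum_i\lambda_i<\infty$ and $\|\nabla\tilde D_i\|\le2$. From
$\tilde D_j(x)\le2(\|x\|+R)$ we get
\[
|F_2(x)-\Gamma_i(x)|\le\frac{\bar\delta_i}2+\sum_{j>i}\lambda_j\tilde D_j(x)
\le\bar\delta_i(1+\|x\|).
\]
Finally, let
\[
\psi(t)=\sum_{j\ge1}2^{-j}m_j\,(t-1/j)_+^2,\qquad
m_j=\min\big(\{1\}\cup\{\bar\delta_i/\sigma_i^2:\sigma_i>1/j\}\big).
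\]
Each $m_j$ is positive, since $\sigma_i\to0$. So $\psi$ is convex and $C^1$,
vanishes on $(-\infty,0]$, is strictly increasing on $[0,\infty)$, and
satisfies $\psi(\sigma_i)\le\bar\delta_i$ for all $i$. Both objectives vanish
on $K$.

The pair $(\psi,F_2)$ is thus $\delta_k$-close at every step $k$. Define $x^k$
by \eqref{lift}. Every solution of \eqref{sub} lies within
$\eta_k+s_{k+1}\le2\eta_k$ of $(x^{k+1},z^{k+1})$. Since $e_s\perp X$, we have
$\|x^{k+1}-x^k\|\ge\|\bar x^{k+1}-\bar x^k\|>0$, and (a) follows. The points
$\bar x^k$ run along the polygon and include all its vertices, and $s_k\to0$.
This gives (b).
\end{proof}

\subsection{Divergence}

Now let $n\ge6$ and let $q$ be non-Euclidean. Take $v_1,v_2,v_3,w$ from
Proposition \ref{prop:tri}. Choose a subspace $V$ of dimension $n-2$
containing them, and an orthonormal basis $e_s,e_y$ of $V^\perp$. Put
\begin{equation}\label{E}
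E=\{u\in V:\ip{\nabla N(v_i)}{u}=0,\ i=1,2,3\},\qquad \dim E\ge n-5 .
\end{equation}
Adding an element of $E$ to $w$ does not affect \eqref{tri}. So we may assume
that $w\perp E$ and $\|w\|=1$. Let $E_+=\{a+\rho w:a\in E,\ \rho>0\}$.

Fix a continuum $K\subset E$, and let $S=\{a\in E:\dist(a,K)\le1\}$. A step
$u\to u'$ between distinct points of $V$ is called \emph{good} if some
$\nu\in\partial N(u'-u)$ satisfies
\begin{equation}\label{good}
\ip{\nu}{a-u'}>0\qquad\forall a\in S .
\end{equation}

\begin{lemma}\label{lem:chain}
Any $b,b'\in E_+$ can be joined by finitely many good steps whose endpoints
lie as close as we wish to the segment $[b,b']$.
\end{lemma}

\begin{proof}
For an integer $M$, start at $b$ and repeat $M^2$ times the three steps
\[
\frac1M\Big(v_1+\frac{b'-b}{M}\Big),\qquad\frac{v_2}M,\qquad\frac{v_3}M .
\]
By \eqref{tri}, this path ends at $b'$ and stays within $O(1/M)$ of $[b,b']$.
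As $M\to\infty$, the subgradients of $N$ at the three steps tend to
$\nabla N(v_i)$, $i=1,2,3$. By \eqref{tri} and \eqref{E},
$\ip{\nabla N(v_i)}{a-u}$ has a positive minimum over $a\in S$ and
$u\in[b,b']$. So all steps are good for large $M$.
\end{proof}

A path of good steps may double back, which is incompatible with condition
(ii) for free edges. We repair this by placing the steps at rapidly increasing
heights.

\begin{proposition}\label{prop:poly}
There is a guided polygon with limit set $K$.
\end{proposition}

\begin{proof}
Since $K$ is a continuum, there is a sequence $\{a_j\}\subset K$ with
$\|a_{j+1}-a_j\|\to0$ and accumulation set $K$: concatenate finer and finer
finite chains that are more and more dense in $K$. Let $v_0$ minimize $N$ on
$-w+E$, and take $\nu_0\in\partial N(v_0)$ orthogonal to $E$. Then
$\ip{\nu_0}{w}=-N(v_0)<0$.

We build the polygon in rounds. Before round $j$ we have a finite polygon with
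labelled edges and nonnegative heights, such that:
\begin{itemize}
\item[(I1)] it ends at a point $b_j\in E_+$ with $\|b_j-a_j\|\le2^{-j}$;
\item[(I2)] each forward half-space contains $S$ and all vertices after the
endpoint of its edge;
\item[(I3)] the last label, if there is one, is orthogonal to $E$ and has
negative inner product with $w$.
\end{itemize}
We start with the single vertex $b_0=a_0+w$. In round $j$, let $W$ be the
intersection of the existing forward half-spaces. It is open and convex, and
it contains $S$.

\medskip\noindent\textbf{Step 1: a path in $V$.}
Put $u_0=b_j$ and $u_1=b_j+\tau v_0$. For small $\tau>0$ we have
$u_1\in E_+\cap W$. Indeed, $u_1$ lies in the last forward half-space by (I3),
and in the others because $b_j$ does. The step $u_0\to u_1$ is good, with
subgradient $\nu_0$.

Choose $\rho>0$ with $a_{j+1}+\rho w\in W$ and $4c_2\rho/c_1\le2^{-j-1}$. By
Lemma \ref{lem:chain}, we can continue by good steps to
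$u_r=a_{j+1}+\rho w$, with $u_1,\dots,u_r\in W$. For $0\le i<r$, let $\nu^i$
be a subgradient satisfying \eqref{good} for the step $u_i\to u_{i+1}$.

\medskip\noindent\textbf{Step 2: lifting to a staircase.}
For small $\omega>0$, define
\[
y_0=0,\qquad y_i=\omega^{2(r-i)}\ \ (0<i<r),\qquad
\kappa_i=\omega^{1-2(r-i)},\quad h^i=\nu^i+\kappa_ie_y\ \ (0\le i<r).
\]
Then
\begin{equation}\label{scales}
\kappa_i\ge1/\omega,\qquad\kappa_iy_i\le\omega,\qquad
\kappa_iy_{i+1}=1/\omega\quad\text{if }i<r-1 .
\end{equation}
Let $d_i$ maximize $\ip{h^i}{\cdot}$ on $\{v\in X:N(v)\le1\}$. When
$1/\omega\ge4c_2$, comparison with $e_y/N(e_y)$ gives
\[
1+\kappa_iy(d_i)\ge\ip{h^i}{d_i}\ge(\kappa_i-c_2)/c_2,
\qquad\text{so}\qquad y(d_i)\ge\frac1{2c_2}.
\]
Set $\Delta_0=0$ and $\Delta_i=\Delta_{i-1}+(y_i-y_{i-1})\,d_i/y(d_i)$ for
$0<i<r$. Then $y(\Delta_i)=y_i$ and $\|\Delta_i\|\le2c_2\omega^2/c_1$. For
$i=0,\dots,r-1$ in turn, append
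\begin{itemize}
\item if $i>0$, the free edge from $u_i+\Delta_{i-1}$ to $u_i+\Delta_i$, with
label $h^i$;
\item the level edge from $u_i+\Delta_i$ to $u_{i+1}+\Delta_i$, with label
$h^i$.
\end{itemize}

We check (I2) for small $\omega$. All new vertices lie in $W$, since $W$ is
open. Consider the $i$th level edge. For $a\in S$,
\[
\ip{h^i}{a-u_{i+1}-\Delta_i}
=\ip{\nu^i}{a-u_{i+1}}-\ip{\nu^i}{\Delta_i}-\kappa_iy_i>0
\]
by \eqref{good}, \eqref{scales} and the compactness of $S$. Every later vertex
$P$ of the staircase has height at least $y_{i+1}$, so
\[
\ip{h^i}{P-u_{i+1}-\Delta_i}
\ge\frac1\omega-\omega-c_2\|P-u_{i+1}-\Delta_i\|>0 .
\]
Since $\ip{h^i}{u_{i+1}-u_i}=N(u_{i+1}-u_i)>0$, the forward half-space of the
$i$th free edge contains the closure of that of the $i$th level edge. This
proves (I2). We fix $\omega$ so small that, in addition,
$\Delta=\Delta_{r-1}$ satisfies $\|\Delta\|\le c_1\rho/(5c_2)$.

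\medskip\noindent\textbf{Step 3: return to height zero.}
The polygon now ends at $P=a_{j+1}+\rho w+\Delta$. The intersection $W'$ of
all its forward half-spaces is an open neighbourhood of $S$. Choose
$0<\rho'\le\rho/2$ with $S+\rho'w\subset W'$. Let $b_{j+1}$ minimize
$N(\cdot-P)$ on $E+\rho'w$, and take $\nu\in\partial N(b_{j+1}-P)$ orthogonal
to $E$.

Comparison with $a_{j+1}+\rho'w$ gives $\|b_{j+1}-P\|\le2c_2\rho/c_1$. Hence
\[
\|b_{j+1}-a_{j+1}\|\le4c_2\rho/c_1\le2^{-j-1}.
\]
As $w\perp E$, it follows that $b_{j+1}\in S+\rho'w\subset W'$. Moreover
$b_{j+1}-P\in E-(\rho-\rho')w-\Delta$, so
\[
-(\rho-\rho')\ip{\nu}{w}=N(b_{j+1}-P)+\ip{\nu}{\Delta}
\ge c_1\Big(\frac\rho2-\|\Delta\|\Big)-c_2\|\Delta\|>0 .
\]
Append the free edge from $P$ to $b_{j+1}$, with label $\nu$. For $a\in S$ we
have $\ip{\nu}{a-b_{j+1}}=-\rho'\ip{\nu}{w}>0$. Thus (I1)--(I3) hold before
round $j+1$.

\medskip
By taking $\tau$, $\omega$ and the distance in Lemma \ref{lem:chain} small
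enough, we keep all vertices of round $j$ within $\|a_{j+1}-a_j\|+2^{1-j}$ of
$a_j$. So the infinite polygon satisfies (i), and (ii) follows from (I2).
\end{proof}

\begin{theorem}[Divergence]\label{thm:main}
Let $n\ge6$, and let $q$ be a convex, non-Euclidean quasi-distance on $\R^n$
satisfying \eqref{equiv}. There is a subspace $E$ of dimension at least $n-5$,
depending only on $q$, with the following property. Take any continuum
$K\subset E$, any $g$ satisfying {\rm(G)}, any parameters $\beta_k>0$ and
$0<l<\mu_k<L$, any $z^0\in\R^2_{++}$, and any nondecreasing functions
$\eps_k:(0,\infty)\to(0,\infty)$. Then there are convex $C^1$ objectives
$F_1,F_2$, with $F_2$ coercive, and a bounded run with $x^{k+1}\ne x^k$ and
tolerances $\eps_k(\|x^{k+1}-x^k\|)$, such that the accumulation set of
$\{x^k\}$ is exactly $K$. Every point of $K$ minimizes both objectives.
\end{theorem}

\begin{proof}
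Take $E$ from \eqref{E}, and combine Propositions \ref{prop:poly} and
\ref{prop:real}.
\end{proof}

Constant functions give absolute error criteria. Functions
$\eps_k(t)=\delta_k\min\{1,t^p\}$, with arbitrary $\delta_k>0$ and $p>0$, give
relative ones.

\begin{corollary}[Characterization]\label{cor:main}
Let $n\ge6$, let $q$ be a convex quasi-distance satisfying \eqref{equiv}, and
let $g$, $\beta_k$, $\mu_k$ be as above. An admissible sequence of tolerances
exists if and only if $q$ is Euclidean.
\end{corollary}

\begin{proof}
If $q$ is Euclidean, apply Proposition \ref{prop:euc}. Otherwise apply Theorem
\ref{thm:main} with constant functions $\eps_k$ and a nondegenerate segment
$K$.
\end{proof}

\section{Regularization with $q$ in Place of $q^2$}\label{sec:q}

Section 5 of \cite{ROG} studies \eqref{sub} with the term
$\frac{\mu_k}2q(x,x^k)$ and with $\mu_k\to0$. The same dichotomy holds there.

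\begin{theorem}
Let $n\ge6$, and let $q$ be a convex quasi-distance satisfying \eqref{equiv}.
Let $g$ satisfy {\rm(G)} and be strictly convex in $u_2$, as are both
functions in \eqref{scal}. Replace $q^2$ by $q$ in \eqref{sub}, and fix
$\beta_k>0$ and $0<\mu_k\to0$. An admissible sequence of tolerances exists if
and only if $q$ is Euclidean.
\end{theorem}

\begin{proof}
Let $q$ be non-Euclidean. Proposition \ref{prop:poly} does not involve the
subproblem. We repeat the proof of Proposition \ref{prop:real} with
$\eta_k=\eps_k/2$. The last term of \eqref{reduced} becomes $\mu_kt/2$. The
minimizer is still unique: strict convexity of $H$ determines $z$, and then
strict convexity of $g$ in $u_2$ determines $t$. We have $t=T$ as soon as
$\mu_k<2c\lambda_i\gamma$, so each edge takes finitely many steps. Steps with
$t=0$ may now occur. For those, use $(x^k,z^{k+1})$ as the feasible comparison
point in Step 2. The rest is unchanged, and gives a bounded run with
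tolerances $\eps_k$ whose accumulation set is a segment.

Let $q$ be Euclidean, and choose positive $\eps_k$ with
$\sum_kT_k/\mu_k<\infty$. Inequalities \eqref{lower} and \eqref{gdiff}, and
the removal of one constraint when $\hat x\ne x^k$, hold as before. In that
case the regularizer is differentiable at $\hat x$, and optimality gives
\[
\frac{\mu_k}{2N(\hat x-x^k)}\ip{A(x^k-\hat x)}{u^k-\hat x}
\le g(F(u^k),\hat z)-g(F(\hat x),\hat z)\le O(T_k).
\]
Expanding $N(u^k-x^k)^2$ yields \eqref{fejer} with $O(T_k/\mu_k)$ in place of
$O(T_k)$. Hence $x^k\to a$.
\end{proof}

\section{Examples}\label{sec:ex}

In $\R^6$, let $\mathbf 1=(1,\dots,1)$, $e=(1,0,0,-1,0,0)$, and
\begin{gather*}
v_1=(2,-1,-1,2,-1,-1),\qquad v_2=(-1,2,-1,-1,2,-1),\\
v_3=(-1,-1,2,-1,-1,2).
\end{gather*}
Let $V$ be the span of $v_1,v_2,\mathbf 1,e$.

\begin{example}
The experiments of \cite{ROG} use \eqref{mos} on $\R^3$, with $c_i^+=3$ and
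$c_i^-=2$. Take the same weights on $\R^6$. Then $\nabla N(v_i)$ is obtained
from $v_i$ by changing each entry $-1$ to $-3$. So
$\ip{\nabla N(v_i)}{\mathbf 1}=-8$ and $\ip{\nabla N(v_i)}{e}=0$. Thus
\eqref{tri} holds with $w=\mathbf 1$, and the segment $[0,e]$ is the
accumulation set of runs with arbitrarily small errors.
\end{example}

\begin{example}
Let $N$ be the $\ell_p$ norm on $\R^6$, $1\le p<\infty$. Then
$\ip{\nabla N(v_i)}{e}=0$, and $\ip{\nabla N(v_i)}{\mathbf 1}$ is a positive
multiple of $2^{p-1}-2$. So the same conclusion holds with $w=\mathbf 1$ for
$p<2$ and with $w=-\mathbf 1$ for $p>2$. In particular, it occurs with
$c_2/c_1$ arbitrarily close to $1$.
\end{example}

\section{Conclusions}

For two convex objectives and scalarizations satisfying (G), the accumulation
points of bounded LQDPS runs remain optimal under summable errors. If $n\ge6$
and the quasi-distance is convex but not Euclidean, no bound on the distance
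to the exact solutions of the subproblems, absolute or relative to the step,
improves this to convergence of the iterates. Within this class, that
robustness belongs to the Euclidean regularization alone.

We have not settled the dimensions $n\le5$ or the case of nonconvex
quasi-distances. We also have not determined whether the objectives in Theorem
\ref{thm:main} can be chosen with Lipschitz gradients.

\end{document}
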